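\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact Conditions for the Diagonalisation of Stationary Covariances by the Demmler-Reinsch Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Demmler-Reinsch basis nearly diagonalises the correlation matrix of $n$ consecutive values of a stationary process. For splines of any order, the continuous spectral densities that attain a given polynomial rate of entrywise error are determined. The error is $O(n^{-\beta})$, $0<\beta<1$, if and only if the density $\rho$ is $\beta$-H\"older. It is $O(n^{-1})$ if and only if the conjugate function $\tilde\rho$ makes $\tilde\rho'(x)+\tilde\rho(x)/\sin x$ bounded, and it is $o(n^{-1})$ only for white noise. Sharp rates over all H\"older balls follow, as does a diagonal form of the smoothing spline log-likelihood whose error is bounded in probability.
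\end{abstract}

\section{Introduction}

Consider a smooth signal recorded with stationary noise at the points $t_i=(i-1)/(n-1)$,
\begin{equation}\label{eq:model}
Y_i=f(t_i)+\sigma\epsilon_i,\qquad \mathbb{E}(\epsilon_i)=0,\qquad \mathbb{E}(\epsilon_i\epsilon_j)=r_{i-j},\qquad i,j=1,\ldots,n,
\end{equation}
where $\sigma>0$, $r_0=1$ and $r_k=(2\pi)^{-1}\int_{-\pi}^{\pi}\rho(x)\cos(kx)\,dx$ for a spectral density $\rho$. A smoothing spline for $f$ involves two matrices, the roughness penalty of order $q$ and the correlation matrix $R=(r_{i-j})$. The Demmler-Reinsch basis matrix $\Phi$ diagonalises the first one exactly \cite{DR}. This paper is about how well it diagonalises the second.

The question comes from Krivobokova, Serra, Rosales and Klockmann \cite{KSRK}, whose joint estimator of $f$ and $\rho$ rests on their Lemma~1. It states that for $i,j>q$ the entry $\{\Phi^TR\Phi\}_{ij}$ differs from $\rho(\pi t_j)\delta_{ij}$ by $O(n^{1-\beta}\log n)$ if $\rho$ has H\"older smoothness $1<\beta\le2$, and by $O(n^{-1})$ if $\beta>2$. For Sobolev smoothness $2$ their bound is $O(n^{-1}\log n)$, and from smoothness $3$ on it is $O(n^{-1})$.

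More is known for trigonometric bases. The strongest entrywise result that we are aware of is due to Klockmann and Krivobokova \cite[Lemma~1]{KK}, who obtain the error $O(n^{-1}+n^{-\beta}\log n)$ for all $\beta>0$ with the discrete cosine transform of type I (DCT-I) in place of $\Phi$. For rational spectra, $R$ is a bounded rank perturbation of a matrix that the type II transform diagonalises; see \cite{Thornton}. These results give sufficient conditions, and they depend on an explicit formula for the basis.

For $\Phi$ with $q\ge2$ the frequencies and phases have no such formula. Sign changes were counted in \cite{DR}, the parity of cubic basis functions is treated in \cite{HLTY}, and the continuous analogue of the basis is described in \cite{Rosales}. The argument in \cite{KSRK} replaces $\Phi$ by this analogue. That approximation is not uniform in the index: for $q=1$ the first entry of the last column of $\sqrt n\,\Phi$ is $\sqrt2\sin\{\pi/(2n)\}$, whereas the continuous basis gives $\sqrt2$. We therefore work with the discrete basis itself.

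In this paper we give conditions on $\rho$ that are both necessary and sufficient for each rate $n^{-\beta}$, for every $q$. Necessity holds even if only the off-diagonal entries with $i,j>q$ are assumed to be small. To our knowledge this is new also for $q=1$, where $\Phi$ is the cosine transform of type II. Table~\ref{tab} shows what follows for H\"older classes. For $1<\beta\le2$ the bound of \cite{KSRK} improves by the factor $n^{2-\beta}\log n$, and for $\beta<1$ the logarithm in \cite{KK} is removed.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & \cite{KSRK}, basis $\Phi$ & \cite{KK}, DCT-I & Here, both bases\\
\midrule
$0<\beta<1$ & -- & $n^{-\beta}\log n$ & $n^{-\beta}$\\
$\beta=1$ & -- & $n^{-1}\log n$ & $n^{-1}\log n$\\
$1<\beta\le2$ & $n^{1-\beta}\log n$ & $n^{-1}$ & $n^{-1}$\\
$\beta>2$ & $n^{-1}$ & $n^{-1}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\caption{\small Entrywise error bounds. For $\Phi$ the last column is matched by lower bounds.}\label{tab}
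\end{table}

The results are stated in Section~\ref{sec:main}, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Diagonalisation of the Correlation Matrix}\label{sec:main}

Fix $q\ge1$ and let $n>q$. The Demmler-Reinsch basis consists of natural splines $\phi_1,\ldots,\phi_n$ of degree $2q-1$ with knots $t_1,\ldots,t_n$ such that
\[
\sum_{k=1}^n\phi_i(t_k)\phi_j(t_k)=\delta_{ij},\qquad \int_0^1\phi_i^{(q)}\phi_j^{(q)}=\eta_j\delta_{ij},
\]
with $0=\eta_1=\cdots=\eta_q<\eta_{q+1}\le\cdots\le\eta_n$. For $j\le q$ we take $\phi_j$ to be a polynomial of degree $j-1$. The $j$th column of $\Phi$ holds the values of $\phi_j$ at the knots.

Each basis function has a natural frequency $\theta_j$. The function
\[
a(x)=\Big\{\sum_{m\in\mathbb{Z}}(x+2\pi m)^{-2q}\Big\}^{-1},\qquad a(0)=0,
\]
increases strictly on $[0,\pi]$, and we define $\theta_j\in[0,\pi)$ by $\eta_j=(n-1)^{2q-1}a(\theta_j)$. Lemma~\ref{lem:freq} shows that this is possible and that $|\theta_j-\pi t_j|\le\pi q/n$.

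From now on $\rho$ is real, even, $2\pi$-periodic and continuous. Put
\[
E(\rho)=\Phi^TR\Phi-\diag\{\rho(\theta_1),\ldots,\rho(\theta_n)\},
\]
\[
\Delta_n=\max_{1\le i,j\le n}|E_{ij}(\rho)|,\qquad \Delta_n^\circ=\max_{q<j<i\le n}|\{\Phi^TR\Phi\}_{ij}|.
\]
Then $\Delta_n^\circ\le\Delta_n$, and $\Delta_n^\circ$ does not depend on how the diagonal is approximated.

Smoothness always refers to $\rho$ as a periodic function. The space $\cC^\beta$ contains the functions whose derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$, so that $\beta=1$ means Lipschitz. The ball $\cC^\beta(M)$ contains the spectral densities with $r_0=1$ for which this H\"older constant is at most $M$.

\subsection{Necessary and Sufficient Conditions}

Let $\tilde\rho(x)=2\sum_{k\ge1}r_k\sin(kx)$ be the conjugate function, defined in $L_2$. We write $\rho\in\cD$ if $\tilde\rho$ has a locally absolutely continuous version on $(0,\pi)$ and
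\[
\cL\rho(x)=\tilde\rho'(x)+\frac{\tilde\rho(x)}{\sin x}
\]
is essentially bounded on $(0,\pi)$.

\begin{theorem}\label{thm}
For every $q\ge1$, $E_{ij}(\rho)=0$ if $i-j$ is odd, and the following hold.
\begin{itemize}
\item[(i)] There is a constant $C$, depending on $q$ only, such that for all $n>q$
\[
\Delta_n\le C\inf_{h\in\cD}\big\{\|\rho-h\|_\infty+n^{-1}\|\cL h\|_\infty\big\}.
\]
\item[(ii)] For $0<\beta<1$, \ $\Delta_n^\circ=O(n^{-\beta})\iff\Delta_n=O(n^{-\beta})\iff\rho\in\cC^\beta$.
\item[(iii)] $\Delta_n^\circ=O(n^{-1})\iff\Delta_n=O(n^{-1})\iff\rho\in\cD$.
\item[(iv)] If $\rho$ is not constant, then $\liminf_{n\to\infty}n\Delta_n^\circ>0$.
\end{itemize}
\end{theorem}

The proof is in~\ref{app:thm}. The operator $\cL$ is easiest to see for $q=1$: if $\rho$ is a cosine polynomial of degree less than $n$, then $E_{jj}(\rho)=-\cL\rho(\theta_j)/n$ for $j\ge2$, by \eqref{eq:osc} below. For $q\ge2$ the basis vectors acquire phase shifts and boundary layers. The theorem shows that the admissible densities nevertheless stay the same. Parts (iii) and (iv) resemble the saturation theorem of Alexits and Zamansky, by which Fej\'er means converge at rate $n^{-1}$ exactly when $\tilde\rho$ is Lipschitz; cf.~\cite{DL}. The class $\cD$ is strictly larger than theirs.

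\subsection{Rates over Smoothness Classes}

The next result also covers the diagonal used in \cite{KSRK,KK}. Let $\bar E(\rho)=\Phi^TR\Phi-\diag\{\rho(\pi t_1),\ldots,\rho(\pi t_n)\}$.

\begin{corollary}\label{cor:rates}
For fixed $q\ge1$ and $\beta,M>0$, as $n\to\infty$,
\[
\sup_{\rho\in\cC^\beta(M)}\max_{i,j}|E_{ij}(\rho)|\asymp
\begin{cases}n^{-\beta},&0<\beta<1,\\ n^{-1}\log n,&\beta=1,\\ n^{-1},&\beta>1,\end{cases}
\]
whether the maximum runs over all $i,j$ or over $i,j>q$. Moreover,
\[
\max_{i,j}|E_{ij}(\rho)|\le C\sum_{k\ge1}\min(1,k/n)|r_k|.
\]
Both statements hold for $\bar E$ as well. The upper bounds for $\bar E$ remain true when $\Phi$ is replaced by the orthogonal DCT-I matrix.
\end{corollary}

In particular, by the Cauchy-Schwarz inequality, the rate is $n^{-1}$ for any Sobolev smoothness greater than $3/2$.

\subsection{The Likelihood}

The smoother matrix is $S=\{I_n+\lambda R\,\Phi\diag(n\eta_j)\Phi^T\}^{-1}$, and the empirical Bayes criterion of \cite{KSRK} is
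\[
\ell_n=-\frac{n+1}2\log\{Y^TR^{-1}(I_n-S)Y+1\}+\frac12\log|R^{-1}(I_n-S)|_+,
\]
where $|\cdot|_+$ is the product of the non-zero eigenvalues. Its diagonal form in \cite{KSRK} carries factors $1+o(1)$ on sums of $n-q$ terms. Theorem~\ref{thm} gives an additive error.

\begin{corollary}\label{cor:lik}
In \eqref{eq:model} let the noise be Gaussian, let $\rho\in\cD$ be strictly positive, and let $f$ have $q$ derivatives in $L_2[0,1]$. Put $X=\Phi^TY$ and $\omega_j=\lambda n\eta_j/\{1+\lambda n\eta_j\rho(\theta_j)\}$. For any deterministic sequence $\lambda\ge n^{-2q}$,
\[
\ell_n=-\frac{n+1}2\log\Big(\sum_{j>q}\omega_jX_j^2+1\Big)+\frac12\sum_{j>q}\log\omega_j+O_P(1).
\]
\end{corollary}

\section{Examples}\label{sec:ex}

We omit the normalisation $r_0=1$. The densities $\rho_0(x)=1+|\sin(x/2)|$ and $\rho_\pi(x)=1+|\cos(x/2)|$ are translates of each other. They have the same modulus of continuity and the same $|r_k|=2/\{\pi(4k^2-1)\}$, $k\ge1$. On $(0,\pi)$,
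\[
\tilde\rho_0(x)=-\frac2\pi\sin\frac x2\,\log\cot\frac x4,\qquad
\tilde\rho_\pi(x)=\frac2\pi\cos\frac x2\,\log\cot\frac{\pi-x}4 .
\]
Thus $\cL\rho_0(x)\sim(2/\pi)\log x$ at zero, while
\[
\cL\rho_\pi(x)=\frac1\pi+\frac{\cos^2(x/2)}{\pi\sin(x/2)}\log\cot\frac{\pi-x}4
\]
is bounded. For every $q$, the rate $n^{-1}$ holds for $\rho_\pi$ and fails for $\rho_0$. Hence neither a translation invariant smoothness condition nor a condition on $|r_k|$ can replace $\cD$. Since $\rho_0$ is infinitely differentiable on $[0,\pi]$, the example also shows why smoothness has to be periodic.

Lipschitz continuity is not necessary either. The density $\rho(x)=2+\sum_{k\ge0}(-1)^k(2k+1)^{-2}\cos\{(2k+1)x\}$ has an unbounded derivative near $\pi/2$. Its conjugate is a triangular wave, so $\rho\in\cD$.

\section{Conclusions}\label{sec:con}

The polynomial rate at which the Demmler-Reinsch basis decorrelates a stationary process does not depend on the order of the spline. Below $n^{-1}$ it is determined by the H\"older exponent of the spectral density, and at $n^{-1}$ by the operator $\cL$. No other choice of the diagonal gives a better rate. These are statements about the approximation behind the method of \cite{KSRK}. The convergence of their iterative estimators is a separate problem that is not addressed here.

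\appendix
\section{Auxiliary Results}

Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $q$ unless stated otherwise or shown by a subscript. Coordinates of vectors are numbered from zero, and a vector $u$ is identified with the polynomial $u(z)=\sum_ku_kz^k$. From here on $\phi_j=(\phi_{j,k})_{k=0}^{n-1}$ is the $j$th column of $\Phi$. A vector has parity $\pm1$ if reversing its coordinates multiplies it by $\pm1$. We write $T_N(h)$ for the $N\times N$ Toeplitz matrix with symbol $h$, and $\nabla f_k=f_k-f_{k-1}$.

\subsection{Demmler-Reinsch Basis}

Rescale the knots to $0,\ldots,n-1$ and put $N=n-q$. The $q$th derivative of a natural spline with values $y$ is a combination of $N$ cardinal B-splines of order $q$. Its coefficient vector is $G^{-1}Dy$, where $D$ takes $q$th differences and $G$ is the Gram matrix of these B-splines. The penalty matrix is therefore $D^TG^{-1}D$, with eigenvalues $\mu_j=(n-1)^{1-2q}\eta_j$; cf.~\cite{DR}.

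Let $Z_p(x)=\sum_m(x+2\pi m)^{-p}$, $d(x)=(2-2\cos x)^q$ and $g=dZ_{2q}$. We use two classical facts \cite{Schoenberg}. First, $G=T_N(g)$, and $g$ is a positive cosine polynomial of degree $q-1$ with $g(0)=1$. Second, in the variable $z=e^{\im x}$, $Z_p$ is a constant multiple of $z(1-z)^{-p}$ times an Euler-Frobenius polynomial, whose zeros are real and negative. As $Z_{2q}'=-2qZ_{2q+1}$, the function $a=d/g$ is strictly increasing on $[0,\pi]$. Since $DD^T=T_N(d)$, for $j>q$ we have
\begin{equation}\label{eq:pencil}
\phi_j(z)=(1-z)^qv(z),\qquad T_N(d-\mu_jg)v=0 .
\end{equation}

Simplicity in the next lemma is known from \cite{DR}, and parity is a consequence of their oscillation theorem; see \cite{HLTY} for $q=2$. We include a short argument in the manner of Trench \cite{Trench}.

\begin{lemma}\label{lem:freq}
The vector $\phi_j$ has parity $(-1)^{j-1}$. For $j>q$, $\mu_j$ is simple and $\pi(j-q)/n\le\theta_j\le\pi(j-1)/n$.
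\end{lemma}

\begin{proof}
Let $x_m=\pi m/n$. For a cosine polynomial $h$ of degree at most $q$ and $v\in\mathbb{R}^N$,
\[
v^TT_N(h)v=\frac1n\sum_{m=1-n}^nh(x_m)\Big[\sum_kv_k\sin\Big\{\Big(k+\frac{q+1}2\Big)x_m\Big\}\Big]^2,
\]
and the same holds with cosines. Indeed, the terms $h(x_m)\cos\{(k+l+q+1)x_m\}$ sum to zero because $q<k+l+q+1<2n-q$. So the pencil in \eqref{eq:pencil} is a compression of a diagonal pencil with eigenvalues $a(x_m)$. With sines $m$ runs over $1,\ldots,n$, and only over $1,\ldots,n-1$ if $q$ is odd. With cosines and $q$ even it runs over $0,\ldots,n-1$. Cauchy interlacing gives $a(x_{j-q})\le\mu_j\le a(x_{j-1})$.

A multiple eigenvalue would have an eigenvector $v\ne0$ with $v_{N-1}=0$. Testing \eqref{eq:pencil} against $v$ and against its shift gives
\[
\int_0^\pi\{a(x)-a(\theta_j)\}(\cos x-\cos\theta_j)\,g(x)|v(e^{\im x})|^2dx=0,
\]
although the integrand is negative almost everywhere. The same argument applies to the pencils $\{T_N(a_tg_t),T_N(g_t)\}$ with $a_t=(1-t)a+t(2-2\cos x)$ and $g_t=(1-t)g+t$, $0\le t\le1$. They commute with reversal, so the $l$th eigenvector has a parity that is constant in $t$. At $t=1$ its entries are $\sin\{\pi l(k+1)/(N+1)\}$ and the parity is $(-1)^{l-1}$. Now take $l=j-q$ and multiply by $(1-z)^q$. For $j\le q$ the parity follows from the symmetry of the knots.
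\end{proof}

Regard $d$ and $g$ as Laurent polynomials in $z=e^{\im x}$, and set $B_\theta(z)=z^q\{d-a(\theta)g\}$. This polynomial has degree $2q$ and leading coefficient $(-1)^q$, and $B_\theta(z)=z^{2q}B_\theta(1/z)$.

\begin{lemma}\label{lem:roots}
For $0<\theta<\pi$ the roots of $B_\theta$ are simple. They are $e^{\pm\im\theta}$ and $z_l^{\pm1}$, $l=1,\ldots,q-1$, with $|z_l|<1$. Uniformly in $\theta$, every root $\zeta$ satisfies $|\zeta|\asymp1$ and $|1-\zeta|\asymp\theta$, and
\[
1-|z_l|\asymp\theta,\qquad |dz_l/d\theta|\le C.
\]
Any two roots, other than the pair $e^{\pm\im\theta}$, are at distance $\asymp\theta$.
\end{lemma}

\begin{proof}
The roots are the points $z=e^{\im x}$, $x$ complex, with $Z_{2q}(x)=1/a(\theta)$. By monotonicity only $e^{\pm\im\theta}$ lie on the unit circle. At a multiple root $Z_{2q+1}(x)=0$, so that we may take $x=\pi+\im t$ with $t$ real. Then $1/a(\theta)=|Z_{2q}(\pi+\im t)|\le Z_{2q}(\pi)$, strictly unless $t=0$. This forces $\theta=\pi$ and $z=-1$, and that root is exactly double because $Z_{2q}''(\pi)>0$. Continuity of the roots gives the two-sided bounds on each interval $[\theta_0,\pi]$.

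As $\theta\to0$, the polynomial $\theta^{-2q}B_\theta(1-\theta w)$ tends to $(-1)^qw^{2q}-1$. The roots of the limit are simple, and all except $\pm\im$ have non-zero real part. This gives the bounds for small $\theta$. Finally, $B_\theta'(z_l)\,dz_l/d\theta=a'(\theta)z_l^qg(z_l)$, where $|B_\theta'(z_l)|\asymp\theta^{2q-1}$ and $a'(\theta)=O(\theta^{2q-1})$.
\end{proof}

Put $Q_\theta(z)=\prod_l(z-z_l)$, a real polynomial, and $\|P\|_\theta=\max_{|z-1|\le\theta}|P(z)|$. By Lemma~\ref{lem:roots},
\begin{equation}\label{eq:Q}
\|Q_\theta\|_\theta\asymp|Q_\theta(e^{\im x})|\asymp\theta^{q-1},\qquad |x|\le2\theta.
\end{equation}
Expanding eigenvectors of banded Toeplitz matrices over characteristic roots is a standard technique; see \cite{BG}, and \cite{BaG} for eigenvalues when the symbol has a zero of order four. We need bounds that hold for all $q$ and all frequencies at once.

\begin{lemma}\label{lem:vec}
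There are constants $n_0,L_0$ such that for $n\ge n_0$ and $j>q$ the following hold, with $z_l=z_l(\theta_j)$.
\begin{itemize}
\item[(a)] $\phi_j=o_j+u_j$, where
\[
o_{j,k}=A_j\cos\{(k+\tfrac12)\theta_j+\alpha_j\},\qquad
u_{j,k}=\sum_lc_{jl}\{z_l^k+(-1)^{j-1}z_l^{n-1-k}\},
\]
$0\le A_j\le Cn^{-1/2}$, $|c_{jl}|\le Cn^{-1/2}$, and
\begin{equation}\label{eq:phase}
e^{\im(n\theta_j+2\alpha_j)}=(-1)^{j-1},\qquad|\sin\alpha_j|\le C\cos(\theta_j/2).
\end{equation}
\item[(b)] If $n\theta_j\ge L_0$, then $A_j\asymp n^{-1/2}$ and
\begin{equation}\label{eq:gen}
B_{\theta_j}(z)\phi_j(z)=\gamma_j(1-z)^q\{p_j(z)+(-1)^{j-q-1}z^{n+q-1}p_j(1/z)\}
\end{equation}
for a real number $\gamma_j$ and a real monic polynomial $p_j$ of degree $q-1$ with
\[
|\gamma_j|\asymp|\phi_{j,0}|\asymp n^{-1/2}\cos(\theta_j/2),\qquad
\|p_j-Q_{\theta_j}\|_{\theta_j}\le C\theta_j^{q-1}e^{-cn\theta_j}.
\]
\end{itemize}
\end{lemma}

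\begin{proof}
We drop the index $j$, write $B=B_\theta$, and let $\varsigma=(-1)^{j-q-1}$ be the parity of $v$. By \eqref{eq:pencil}, $Bv$ has no terms of degrees $q,\ldots,n-1$. Its terms of lower degree form a real polynomial $P$, and symmetry determines the others:
\begin{equation}\label{eq:P}
B(z)\phi(z)(1-z)^{-q}=P(z)+\varsigma z^{n+q-1}P(1/z).
\end{equation}

We first bound $P$. Let $1\le T\le n$ and consider the $q$ points $w=e^{-T/n}\zeta$, $\zeta\in\{e^{\im\theta},z_1,\ldots,z_{q-1}\}$. They are $c\theta$-separated, and $c\theta\le|1-w^{\pm1}|\le CT\theta$ because $n\theta\ge\pi$. Lagrange interpolation gives $\|P\|_\theta\le CT^{q-1}\max_w|P(w)|$. We also have $|P(1/w)|\le CT^{q-1}\|P\|_\theta$, $|\phi(w)|\le\sqrt n$ and $|B(w)|\le C_T\theta^{2q-1}/n$. Hence \eqref{eq:P} yields
\[
\|P\|_\theta\le C_T\theta^{q-1}n^{-1/2}+CT^{2q-2}e^{-T}\|P\|_\theta .
\]
Fixing a large $T$, we get $\|P\|_\theta\le C\theta^{q-1}n^{-1/2}$.

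The coordinates of $\phi$ are the first $n$ Taylor coefficients of $(1-z)^qP/B$. By partial fractions, the $k$th one is
\[
-\sum_{B(\zeta)=0}\frac{(1-\zeta)^qP(\zeta)}{\zeta B'(\zeta)}\,\zeta^{-k}.
\]
These $2q$ sequences are linearly independent for $n\ge2q$, and reversal exchanges $\zeta$ with $1/\zeta$. The parity of $\phi$ therefore gives the decomposition in (a) and the identity in \eqref{eq:phase}; if $A=0$, choose $\alpha$ to satisfy it. Since $|B'(1/z_l)|\asymp\theta^{2q-1}$ and $|B'(e^{\im\theta})|\asymp\theta^{2q-2}\sin\theta$,
\begin{equation}\label{eq:coef}
|c_l|\le C\theta^{1-q}\|P\|_\theta,\qquad A\cos(\theta/2)\asymp\theta^{1-q}|P(e^{\im\theta})|.
\end{equation}
Thus $|c_l|\le Cn^{-1/2}$ and $\|u\|_2\le C(n\theta)^{-1/2}$. Lemma~\ref{lem:freq} gives $\sin\theta\ge2/n$, so that $|\sum_k\cos\{(2k+1)\theta+2\alpha\}|\le n/2$ and $\|o\|_2^2\asymp nA^2$. As $\|\phi\|_2=1$, we obtain $A\le Cn^{-1/2}$ always, and $A\asymp n^{-1/2}$ for large $n\theta$.

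Write $P=\gamma Q_\theta+P_0$ with $\deg P_0\le q-2$. By \eqref{eq:P}, $|P_0(z_l)|=|P(z_l)|\le Ce^{-cn\theta}\|P\|_\theta$, and interpolation at the $z_l$ gives the same bound for $\|P_0\|_\theta$. For $n\theta\ge L_0$ with $L_0$ large, \eqref{eq:Q} then shows that $\|P\|_\theta\asymp|P(e^{\im\theta})|\asymp|\gamma|\theta^{q-1}$. Also $|\phi_0|=|P(0)|\asymp|\gamma|$, because $|Q_\theta(0)|\asymp1$ and $|P_0(0)|\le C\theta^{1-q}\|P_0\|_\theta$. With \eqref{eq:coef} and $p=P/\gamma$ this proves (b).

The inequality in \eqref{eq:phase} needs proof only for $\theta\ge\pi/2$, where (b) applies if $n_0$ is large. There $A|\cos(\theta/2+\alpha)|=|\phi_0-u_0|\le C|\gamma|$. So $|\cos(\theta/2+\alpha)|\le C\cos(\theta/2)$, and the addition formula gives the claim.
\end{proof}

For $j\le q$ we set $A_j=\alpha_j=0$, $o_j=0$ and $u_j=\phi_j$. This vector is a combination of the vectors $\{(k/n)^p\}_k$, $p<q$. The coefficients are $O(n^{-1/2})$, since the Gram matrix of these vectors divided by $n$ has an invertible limit.

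\subsection{Matrix Identities}

For a real cosine polynomial $h$ define
\begin{gather*}
[h]=\sup_{0<x\le\pi}\frac{|h(x)-h(0)|+|\tilde h(x)|}{x},\\
\Lambda_{ij}(h)=\sum_\pm\cos(\alpha_i\pm\alpha_j)\,\frac{\tilde h(\theta_i)\pm\tilde h(\theta_j)}{2\sin\{(\theta_i\pm\theta_j)/2\}},
\end{gather*}
where a quotient with zero denominator is read as a limit.

\begin{lemma}\label{lem:entry}
If $n\ge n_0$, $h$ has degree less than $n$ and $i-j$ is even, then
\[
E_{ij}(h)=-\tfrac12A_iA_j\Lambda_{ij}(h)+O([h]/n).
\]
\end{lemma}

\begin{proof}
Adding a constant to $h$ changes neither side, so let $h(0)=0$. Put $T=T_n(h)$ and $\bar h=\{h(\theta_i)+h(\theta_j)\}/2$, so that $E_{ij}(h)=\phi_i^T(T-\bar hI_n)\phi_j$. Let $F$ be the polynomial with $2F(e^{\im x})=h(x)+\im\tilde h(x)$, and let $F^\#(z)=z^nF(1/z)$. Summing geometric series along the diagonals of $T$ gives
\begin{equation}\label{eq:Gamma}
\Gamma(z,w):=\sum_{k,l}T_{kl}z^kw^l=\frac{F(z)+F(w)-w^nF^\#(z)-z^nF^\#(w)}{1-zw}.
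\end{equation}

\emph{The oscillating parts.} Take $z=e^{\im\theta_i}$ and $w=e^{\pm\im\theta_j}$. By \eqref{eq:phase}, $(zw)^n=e^{-2\im(\alpha_i\pm\alpha_j)}$, and so for $zw\ne1$
\[
e^{\im(\theta_i\pm\theta_j)/2+\im(\alpha_i\pm\alpha_j)}\,\Gamma(z,w)=-\frac{\operatorname{Im}[e^{\im(\alpha_i\pm\alpha_j)}\{F(z)+F(w)\}]}{\sin\{(\theta_i\pm\theta_j)/2\}} .
\]
For $zw=1$ we have $\Gamma(z,w)=nh(\theta_i)-\tilde h'(\theta_i)$. The sum of the left side over both signs, multiplied by $A_iA_j/2$, is $o_i^TTo_j$. This computation does not use $h(0)=0$. Applied to $h-\bar h$ and to the constant $1$, it gives
\begin{align}
o_i^T(T-\bar hI_n)o_j&=-\tfrac12A_iA_j\Lambda_{ij}(h),\label{eq:osc}\\
o_i^To_j&=-\tfrac12A_iA_j\sum_\pm\frac{\sin(\alpha_i\pm\alpha_j)}{\sin\{(\theta_i\pm\theta_j)/2\}},\qquad i>j>q.\label{eq:oo}
\end{align}

\emph{The remaining parts.} The polynomials $F/(1-z)$ and $F^\#/(1-z)$ have degree less than $n$ and are $O([h])$ on the unit circle, hence also for $|z|\le1+5/n$. For $z,w$ in this disc,
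\[
|\Gamma(z,w)|\le C[h]\,(|1-z|+|1-w|)/|1-zw|.
\]
If $|z|=1$ and $w=z_l$, then $|1-zw|\ge1-|w|\ge c|1-w|$ and $|1-z|\le|1-zw|+|1-w|$. So $\Gamma=O([h])$. If $w=e^{t/n}$ with complex $|t|\le1$, then $|1-w|\le2/n$, and $|1-zw|\ge|1-z|/5$ whenever $|1-z|\ge5/n$. Again $\Gamma=O([h])$, and the maximum principle extends this to $|1-z|<5/n$. Cauchy's estimate gives the same bound for the derivatives in $t$ at zero, which correspond to the vectors $\{(k/n)^p\}_k$.

As $T$ commutes with reversal, for every $j$ the polynomial $(Tu_j)(z)$ is therefore $O([h]n^{-1/2})$ on the unit circle. By the maximum principle and Bernstein's inequality, so is the product of $Tu_j$ with $(z^k)_k$ or $(z^{n-1-k})_k$, $|z|\le1$, or with $\{(k/n)^p\}_k$. Hence
\[
\phi_i^TT\phi_j-o_i^TTo_j=\phi_i^TTu_j+o_j^TTu_i=O([h]/n).
\]

It remains to bound $\bar h(\delta_{ij}-o_i^To_j)$. This vanishes if $\min(i,j)\le q$. Otherwise $|\bar h|\le[h](\theta_i+\theta_j)$, and it suffices to show that
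\begin{equation}\label{eq:orth}
|\delta_{ij}-o_i^To_j|\le C/\{n(\theta_i+\theta_j)\}.
\end{equation}
The difference is a combination, with coefficients $O(1/n)$, of sums $\sum_kz^kw^k$ and $\sum_kz^kw^{n-1-k}$. Here $w$ is a root $z_l$ for one index and $z$ is a root in the closed unit disc for the other. If $|1-z|\le2|1-w|$, both sums are at most $1/(1-|w|)$ in modulus. If not, then $|1-zw|$ and $|z-w|$ exceed $|1-z|/2$, and both sums are at most $4/|1-z|$. Now \eqref{eq:orth} follows from Lemma~\ref{lem:roots}.
\end{proof}

\subsection{Dyadic Blocks of the Spectral Density}

If $(f_k)$ is supported on an interval of length $O(K)$ and $|f_k|+K^2|\nabla^2f_k|\le1$, then two summations by parts give
\begin{equation}\label{eq:kernel}
\Big|\sum_kf_ke^{\im kt}\Big|\le CK(1+K|t|)^{-2},\qquad|t|\le\pi.
\end{equation}
In particular, multiplying Fourier coefficients by $f_k$ is a bounded operation in the supremum norm.

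Fix a smooth even $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\psi(t)=\chi(t)-\chi(2t)$, and for $\nu\ge0$ put
\[
h_\nu(x)=\sum_{k\in\mathbb{Z}}\chi(k/2^\nu)r_ke^{\im kx},\qquad
F_\nu(x)=\sum_{k\ge1}\psi(k/2^\nu)r_ke^{\im kx},\qquad b_\nu=\|F_\nu\|_\infty .
\]
Set $b_\nu=0$ for $\nu<0$. Then $h_\nu+\im\tilde h_\nu=r_0+2\sum_{\mu\le\nu}F_\mu$. By \eqref{eq:kernel}, $h_\nu\to\rho$ uniformly and $b_\nu\le C\|\rho\|_\infty$. Jackson's theorem gives $b_\nu\le C_\beta M2^{-\nu\beta}$ if $\rho\in\cC^\beta$ with constant $M$, for any $\beta>0$. For $\beta<1$, Bernstein's inverse theorem shows that $b_\nu=O(2^{-\nu\beta})$ implies $\rho\in\cC^\beta$. For both see \cite[Ch.~7]{DL}.

If $b_\mu\le M2^{-\mu}$ for all $\mu$, then
\begin{equation}\label{eq:zyg}
\|\rho-h_\nu\|_\infty\le CM2^{-\nu},\qquad\|\tilde h_\nu''\|_\infty\le CM2^\nu,\qquad[h_\nu]\le CM+\max_{\mu\le\nu}|\tilde h_\mu'(0)|.
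\end{equation}
The first two bounds follow by summation and Bernstein's inequality. For the third, note that $F_\mu'(0)$ is purely imaginary. Use $|F_\mu(x)-F_\mu(0)-xF_\mu'(0)|\le CM2^\mu x^2$ for $2^\mu\le\pi/x$, and $|F_\mu|\le M2^{-\mu}$ for the other blocks.

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Since $R$ commutes with reversal, the entries with $i-j$ odd vanish by Lemma~\ref{lem:freq}. The map $\rho\mapsto E(\rho)$ is linear, vanishes on constants, and satisfies $|E_{ij}(\rho)|\le2\|\rho\|_\infty$.

\paragraph{Step 1: part (i).}
It is enough to prove $\Delta_n\le CM/n$ for $\rho\in\cD$, where $M=\|\cL\rho\|_\infty$. Put $\kappa(x)=-\log|\cos(x/2)|$ and $m(x)=\tan(x/2)\tilde\rho(x)$. On $(0,\pi)$ we have $m'=2\kappa'\cL\rho$. So $m$ has a limit at zero, and this limit vanishes because $\tilde\rho\in L_2$. Thus $|m|\le2M\kappa\le M\tan^2(x/2)$. From $\tilde\rho'=\cL\rho-m\{1+\cot^2(x/2)\}/2$ we get $|\tilde\rho'+m/2|\le3M/2$. Also $\tilde\rho$ tends to zero at $0$ and at $\pi$. It is therefore absolutely continuous on the circle, and for almost all real $x,y$
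\begin{equation}\label{eq:logosc}
|\tilde\rho'(x)-\tilde\rho'(y)|\le M\{3+|\kappa(x)-\kappa(y)|\}.
\end{equation}

Let $\kappa_\nu(x)=-\log\{|\cos(x/2)|+2^{-\nu}\}$. We have $|\kappa_\nu(x-t)-\kappa_\nu(x)|\le\log(1+2^\nu|t|)$. Also $0\le\kappa-\kappa_\nu\le\log2$, except on an arc over which $\kappa-\kappa_\nu$ has integral $O(2^{-\nu})$. Hence
\[
\int_{-\pi}^\pi2^\nu(1+2^\nu|t|)^{-2}\,|\kappa(x-t)-\kappa_\nu(x)|\,dt\le C.
\]
The function $\tilde h_\nu'$ is the convolution of $\tilde\rho'$ with a kernel of mass one that obeys \eqref{eq:kernel}. Convolving \eqref{eq:logosc} in both variables gives
\begin{equation}\label{eq:logh}
|\tilde h_\nu'(x)-\tilde h_\mu'(y)|\le CM\{1+|\kappa_\nu(x)-\kappa_\mu(y)|\}.
\end{equation}
Taking $\mu=\nu$ and averaging over $y$, we find $|\tilde h_\nu'(x)|\le CM\{1+\kappa(x)\}$. In particular $b_0=|\tilde h_0'(0)|/2\le CM$. Taking $x=y$ and $\mu=\nu-1$, we find $\|\tilde h_\nu'-\tilde h_{\nu-1}'\|_\infty\le CM$. A smoothly truncated multiplier $1/k$ turns this difference into $F_\nu$, so $b_\nu\le CM2^{-\nu}$. This settles $n<n_0$, as $\|\rho-r_0\|_\infty\le CM$.

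For $n\ge n_0$ take $h=h_\nu$ with $n/4<2^\nu\le n/2$. By \eqref{eq:zyg}, $\|\rho-h\|_\infty\le CM/n$ and $[h]\le CM$. In view of Lemma~\ref{lem:entry}, we only have to show $|\Lambda_{ij}(h)|\le CM$ for $i\ge j>q$. Put $x=\theta_i$, $y=\theta_j$ and $s(t)=t/\{2\sin(t/2)\}$. Let $\xi_-$ and $\xi_+$ be the means of $\tilde h'$ over $[y,x]$ and $[y,2\pi-x]$. Then
\[
\Lambda_{ij}(h)=\cos(\alpha_i-\alpha_j)s(x-y)\xi_--\cos(\alpha_i+\alpha_j)s(2\pi-x-y)\xi_+ .
\]
For $y\le t\le2\pi-y$,
\[
|\kappa_\nu(t)-\kappa_\nu(y)|\le\kappa(t)-\kappa(y)\le1+\log\{(\pi-y)/|\pi-t|\}.
\]
The right side has a bounded mean over every subinterval that starts at $y$. So \eqref{eq:logh} gives $\xi_\pm=\tilde h'(y)+O(M)$. If $y<\pi/2$, the first term of $\Lambda_{ij}(h)$ is $O(M)$, and the second is $O([h])$ in its original form because $x+y\le3\pi/2$. If $y\ge\pi/2$, both values of $s$ are $1+O(\pi-y)$, and by \eqref{eq:phase} the two cosines differ by $O(\pi-y)$. Hence $|\Lambda_{ij}(h)|\le CM+C(\pi-y)|\tilde h'(y)|\le CM$. This proves (i).

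For a cosine polynomial $h$, $\tilde h$ vanishes at $0$ and $\pi$, so $\|\cL h\|_\infty\le C\|\tilde h'\|_\infty$. Part (i) with the above $h_\nu$ thus gives, for any $\rho$,
\begin{equation}\label{eq:dyadic}
\Delta_n\le C\sum_\mu\min(1,2^\mu/n)\,b_\mu .
\end{equation}
The conditions on $\rho$ in (ii) and (iii) are therefore sufficient.

\paragraph{Step 2: an identity for off-diagonal entries, and part (iv).}
For a Laurent polynomial put $\langle\sum_kf_kz^k\rangle=\sum_kf_kr_k$, so that $w^TR\phi_j=\langle w(z)\phi_j(1/z)\rangle$. Let $q<j<n$ with $n\theta_j\ge L_0$, and let $W$ be a complex polynomial of degree at most $n-4q$. Define
\begin{gather*}
w_1=(1-z)^qB_{\theta_j}p_{j+1}W,\qquad w_2=(1-z)^qB_{\theta_{j+1}}p_jW,\\
H(z)=z^q\{p_{j+1}(z)p_j(1/z)+p_j(z)p_{j+1}(1/z)\}.
\end{gather*}
Both $w_1$ and $w_2$ have degree less than $n$. The factor $(1-z)^q$ makes them orthogonal to $\phi_1,\ldots,\phi_q$. By \eqref{eq:gen}, $w_1(z)\phi_j(1/z)/\gamma_j$ equals
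\[
(-1)^q(1-z)^{2q}W(z)\big\{z^qp_{j+1}(z)p_j(1/z)+(-1)^{j-q-1}z^{1-n}p_j(z)p_{j+1}(z)\big\}.
\]
The first term contributes only positive powers of $z$ and the second only negative powers. So $w_1^T\phi_j=0$, and the expansion $w_1^TR\phi_j=\sum_i(w_1^T\phi_i)\,\phi_i^TR\phi_j$ involves only $i>q$, $i\ne j$. The same holds for $w_2$ and $\phi_{j+1}$, for which the second term has the opposite sign. On adding, the second terms cancel, and
\begin{equation}\label{eq:test}
|\langle(1-z)^{2q}HW\rangle|\le\Delta_n^\circ\Big(\frac{\|\Phi^Tw_1\|_1}{|\gamma_j|}+\frac{\|\Phi^Tw_2\|_1}{|\gamma_{j+1}|}\Big).
\end{equation}

Fix $\theta\in(0,\pi)$ and $k\ge0$, and take $j=\lfloor n\theta/\pi\rfloor$ and $W=z^k$. Since $\|\Phi^Tw\|_1\le\sqrt n\|w\|_2$, the right side of \eqref{eq:test} is at most $C_\theta n\Delta_n^\circ$. Also $H\to2z^qQ_\theta(z)Q_\theta(1/z)$ as $n\to\infty$. If $\liminf n\Delta_n^\circ=0$, then
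\[
\langle z^{k+q}(1-z)^{2q}Q_\theta(z)Q_\theta(1/z)\rangle=0.
\]
Letting $\theta\to0$ gives $\langle z^{k+1}(1-z)^{4q-2}\rangle=0$ for all $k\ge0$. So $(r_k)_{k\ge1}$ is a polynomial in $k$. It tends to zero, hence vanishes, which proves (iv).

\paragraph{Step 3: localised test vectors.}
Let $\nu$ be large, $n=2^{\nu+3}$ and $x\in[0,\pi]$. Call $W=\sum_kf_ke^{-\im kx}z^k$ a $(\nu,x)$-packet if $(f_k)$ is supported in $[2^{\nu-1},2^{\nu+1}]$ and $|\nabla^lf_k|\le2^{-\nu l}$ for $0\le l\le4q+2$. For a polynomial $V$ of degree at most $4q$, let $|V|_x$ be its maximum modulus on the disc $|z-e^{\im x}|\le1/n$. Put $b_\nu^*=\sum_{|\mu-\nu|\le2}b_\mu$. We claim that for every packet
\begin{equation}\label{eq:packet}
|\langle VW\rangle|\le C|V|_x\,b_\nu^*,\qquad\|\Phi^T(VW)\|_1\le C\sqrt n\,|V|_x .
\end{equation}

Expand $V$ in powers of $n(1-ze^{-\im x})$. The coefficients are at most $|V|_x$ by Cauchy's estimate, and each factor acts on $(f_k)$ as $n\nabla$. So $VW=\sum_kf^V_ke^{-\im kx}z^k$, where $(f^V_k)$ is supported in $[n/16,n/2]$ and $|f^V_k|+n^2|\nabla^2f^V_k|\le C|V|_x$. On this support $\sum_{|\mu-\nu|\le2}\psi(k/2^\mu)=1$, so \eqref{eq:kernel} gives the first bound. For $i>q$, Lemma~\ref{lem:vec}(a) and \eqref{eq:kernel} give
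\[
|\phi_i^T(VW)|\le C\sqrt n\,|V|_x\{(1+n|\theta_i-x|)^{-2}+e^{-cn\theta_i}\}.
\]
The sum of the braces over $i$ is bounded by Lemma~\ref{lem:freq}. The terms with $i\le q$ are at most $\|VW\|_2$ each. This proves \eqref{eq:packet}.

Now let $L$ be a large number and $n\ge L$. Put $\tau=x+1/n$, $\theta=\max(x,L/n)$ and $j=\min(\lfloor n\theta/\pi\rfloor,n-1)$. Then $\theta\le L\tau$, and $\theta_j,\theta_{j+1}=\theta+O(1/n)$, so Lemma~\ref{lem:vec}(b) applies. Together with $|dz_l/d\theta|\le C$, it shows that $p_j$ and $p_{j+1}$ equal $Q_{\theta_j}(e^{\pm\im x})+O(\theta^{q-1}/L)$ within distance $2/n$ of $e^{\pm\im x}$. By \eqref{eq:Q}, the constant $H_0=2e^{\im qx}|Q_{\theta_j}(e^{\im x})|^2$ therefore satisfies
\[
|H_0|\asymp\theta^{2q-2},\qquad|H-H_0|_x\le C\theta^{2q-2}/L .
\]
Factorise $B_{\theta_j}$ and use $2/n\le\sin\theta_j\le C\theta\sqrt n\,|\gamma_j|$. This gives
\[
|B_{\theta_j}|_x\le C_L\theta^{2q-2}n^{-1}\sin\theta_j\le C_L\theta^{2q-1}n^{-1/2}|\gamma_j|,
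\]
and likewise for $j+1$. As $|1-z|_x\le\tau$, the second bound in \eqref{eq:packet} shows that the right side of \eqref{eq:test} is at most $C_L\tau^{2q}\theta^{2q-2}\Delta_n^\circ$. Apply the first bound with $V=(1-z)^{2q}(H-H_0)$ and divide by $|H_0|$. For all $\nu\ge\nu_0(L)$, all $x$ and all $(\nu,x)$-packets, we obtain
\begin{equation}\label{eq:key}
|\langle(1-z)^{2q}W\rangle|\le\tau^{2q}e_\nu,\qquad e_\nu=C_L\Delta^\circ_{2^{\nu+3}}+CL^{-1}b_\nu^* .
\end{equation}

\paragraph{Step 4: necessity in (ii).}
Assume $\Delta_n^\circ=O(n^{-\beta})$ with $0<\beta\le1$. In this step and the next, constants may depend on $\rho$. The polynomial $W=\sum_{k\ge1}\psi(k/2^\nu)e^{-\im kx}z^k$ is a bounded multiple of a packet, and $|\langle W\rangle|=|F_\nu(\pm x)|$. We have to remove the factor $(1-z)^{2q}$ from \eqref{eq:key}. Let $J\ge1$.

If $nx\ge J$, then $|1-e^{\im x}|\asymp\tau$ and $|(1-z)^{2q}-(1-e^{\im x})^{2q}|_x\le C\tau^{2q}/J$. By \eqref{eq:packet} and \eqref{eq:key}, $|F_\nu(x)|\le Ce_\nu+CJ^{-1}b_\nu^*$.

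If $nx<J$, then $W$ is $C_J$ times a $(\nu,0)$-packet. Expand $W(1-z)^{-2q}=\sum_k\Psi_kz^k$. Then $\Psi_k=0$ for $k\le2^{\nu-1}$, and
\[
|\nabla^l\Psi_k|\le C_J2^\nu k^{2q-1-l},\qquad k\ge1,\quad0\le l\le4q+2 .
\]
For $l<2q$ this follows by repeated summation of the coefficients of $W$, and for $l\ge2q$ by differencing them. Hence, for $\mu\ge\nu-1$, the polynomial $W_\mu=\sum_k\psi(k/2^\mu)\Psi_kz^k$ is $C_J2^{\nu-\mu}2^{2q\mu}$ times a $(\mu,0)$-packet. For large $K$, the remainder $W-(1-z)^{2q}\sum_{\mu=\nu-1}^KW_\mu$ has coefficients at most $C_J2^{\nu-K}$, located in $[2^K,2^{K+1}+2q]$. Since $r_k\to0$, its bracket tends to zero as $K\to\infty$. Applying \eqref{eq:key} at each scale $\mu$ gives $|F_\nu(x)|\le C_J\sum_{\mu\ge\nu-1}2^{\nu-\mu}e_\mu$.

Choose first $J$ and then $L$ large enough. The two cases give
\[
b_\nu\le C2^{-\nu\beta}+\frac1{256}\sum_{\mu\ge\nu-3}2^{\nu-\mu}b_\mu
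\]
for large $\nu$, and for all $\nu\ge0$ after increasing $C$. The quantity $U_K=\sup_\nu2^{\beta\min(\nu,K)}b_\nu$ is finite because $(b_\nu)$ is bounded. For $\mu\ge\nu-3$ we have $2^{\beta\min(\nu,K)}b_\mu\le8U_K$, and the weights $2^{\nu-\mu}$ sum to $16$. So $U_K\le C+U_K/2$. Letting $K\to\infty$ shows that $b_\nu=O(2^{-\nu\beta})$, which completes (ii).

\paragraph{Step 5: necessity in (iii).}
Assume $\Delta_n^\circ=O(1/n)$. By Step~4, \eqref{eq:zyg} applies and $\tilde h_\nu\to\tilde\rho$ uniformly. Keeping $n=2^{\nu+3}$, we have $E_{ij}(h_\nu)=O(1/n)$ for $i>j>q$.

We first show that $\tilde h_\nu'(0)$ is bounded. Fix $j$, independent of $n$, with $\pi(j-q)\ge L_0$, and let $i=j+2$. Then
\begin{gather*}
E_{ij}(h_\nu)=\sum_{k\ge1}\chi(k/2^\nu)r_k\,\Xi(k/n),\\
\Xi(k/n)=\sum_{l=0}^{n-1-k}(\phi_{i,l}\phi_{j,l+k}+\phi_{j,l}\phi_{i,l+k}).
\end{gather*}
By Lemma~\ref{lem:vec}, $\phi_i$ and $\phi_j$ are combinations of sequences $e^{tk/n}$, $t=O(1)$ complex, with coefficients $O(n^{-1/2})$. So we may take $\Xi(y)$ to be a combination, with bounded coefficients, of the functions
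\[
(e^{sy}+e^{ty})\,\frac{e^{(s+t)(1-y)}-1}{n\{e^{(s+t)/n}-1\}},
\]
read as limits if $s+t=0$. In particular $\Xi''=O(1)$ on $[0,1]$, and $\Xi(0)=0$ by orthogonality. The sum $\sum_{l=1}^{n-1}\nabla\phi_{i,l}\nabla\phi_{j,l}$ is $O(n^{-2})$, and on expansion it equals $-2\phi_{i,0}\phi_{j,0}-\Xi(1/n)$. Lemma~\ref{lem:vec}(b) now gives $|\Xi'(0)|\asymp1$. By \eqref{eq:kernel}, the multiplier $\Xi(k/n)-\Xi'(0)k/n$ has norm $O(4^\mu n^{-2})$ on the $\mu$th block. Therefore
\[
E_{ij}(h_\nu)=\frac{\Xi'(0)}{2n}\,\tilde h_\nu'(0)+O\Big(n^{-2}\sum_{\mu\le\nu}4^\mu b_\mu\Big).
\]
The remainder is $O(1/n)$, so $\tilde h_\nu'(0)=O(1)$. By \eqref{eq:zyg}, $[h_\nu]=O(1)$, and in the limit $|\tilde\rho(x)|\le Cx$ on $[0,\pi]$.

Next let $x$ range over a compact interval $I\subset(0,\pi)$, and take $j=\lfloor nx/\pi\rfloor$ and $i=j+2$. The $o(1)$ terms below are uniform on $I$, and the constants do not depend on $I$ once $n$ is large. Lemma~\ref{lem:entry} and $A_i,A_j\asymp n^{-1/2}$ give $\Lambda_{ij}(h_\nu)=O(1)$. By \eqref{eq:oo} and \eqref{eq:orth}, $\sin(\alpha_i-\alpha_j)=o(1)$. So $|\cos(\alpha_i-\alpha_j)|\to1$, and \eqref{eq:phase} gives
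\[
\cos(\alpha_i+\alpha_j)/\cos(\alpha_i-\alpha_j)=1+O\{\cos^2(x/2)\}.
\]
Since $\|\tilde h_\nu''\|_\infty=O(n)$, the two quotients in $\Lambda_{ij}(h_\nu)$ are $\{1+o(1)\}\{\tilde h_\nu'(x)+O(1)\}$ and $\tilde\rho(x)/\sin x+o(1)$. It follows that
\[
\Big|\tilde h_\nu'(x)+\frac{\tilde\rho(x)}{\sin x}\Big|\le C+C\,\frac{x\cos^2(x/2)}{\sin x}+o(1)\le C'.
\]
Integrate over subintervals of $I$ and let $\nu\to\infty$. Then $\tilde\rho$ is Lipschitz on $I$, and $|\cL\rho|\le C'$ almost everywhere on $I$. As $C'$ does not depend on $I$, $\rho\in\cD$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

The upper bounds for $E$ follow from \eqref{eq:dyadic}, using $b_\mu\le C_\beta M2^{-\mu\beta}$ or $b_\mu\le\sum_{k\ge1}|\psi(k/2^\mu)r_k|$. By Bernstein's inequality the right side of \eqref{eq:dyadic} also bounds $|\rho(\theta_j)-\rho(\pi t_j)|$, which covers $\bar E$.

The $j$th column of the DCT-I matrix has parity $(-1)^{j-1}$. Up to a change of size $O(n^{-1/2})$ in its two end coordinates, it has the form $o_j$ with frequency $\pi t_j$, phase $-\pi t_j/2$ and amplitude $O(n^{-1/2})$. These values satisfy the identity in \eqref{eq:phase}, so \eqref{eq:osc} applies and its right side is $O(\|\tilde h'\|_\infty/n)$. We may assume that $h$ has mean zero. The end coordinates then contribute $O\{(\|h\|_\infty+\|\tilde h\|_\infty)/n\}$, because the first row of $T_n(h)$ maps $(z^k)_k$ to $F(z)$. This is $O(\|\tilde h'\|_\infty/n)$ by the Cauchy-Schwarz inequality and Parseval's identity. Taking $h=h_\nu-r_0$ with $n/4<2^\nu\le n/2$ gives \eqref{eq:dyadic} for this basis too.

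For the lower bounds let $c>0$ be small, depending on $\beta$ and $M$. If $\beta<1$, take $\rho(x)=1+cn^{-\beta}\cos(kx)$ with $k=n$ or $k=2n$. Then $R=I_n$. Since $\max(|\cos t|,|\cos2t|)\ge1/2$, the error in position $(n,n)$ is at least $cn^{-\beta}/2$ for one of the two choices.

If $\beta=1$, take $\rho(x)=1+c(|\cos x|-2/\pi)$. Its odd coefficients vanish, and $r_{2k}=2c(-1)^{k-1}/\{\pi(4k^2-1)\}$ for $k\ge1$. With $\nu$ as above, $\tilde h_\nu'(0)=O(1)$ by Abel summation, whereas $|\tilde h_\nu'(\pi/2)|\asymp\log n$. For $j=\lfloor n/2\rfloor$, \eqref{eq:zyg} gives $[h_\nu]=O(1)$ and $\Lambda_{jj}(h_\nu)=\tilde h_\nu'(\pi/2)+O(1)$. Lemma~\ref{lem:entry} yields $|E_{jj}(\rho)|\asymp n^{-1}\log n$, and $\bar E_{jj}$ differs from $E_{jj}$ by $O(1/n)$. If $\beta>1$, apply Theorem~\ref{thm}(iv) to $1+c\cos x$. \qed

\subsection{Proof of Corollary~\ref{cor:lik}}

Here constants may depend on $f$, $\sigma$ and $\rho$. Restrict $X$, $E=E(\rho)$ and the columns of $\Phi$ to the indices $j>q$. Let $\Omega=\diag(\omega_j)$ and
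\[
\Sigma=\diag\{(\lambda n\eta_j)^{-1}\}+\Phi^TR\Phi=\Omega^{-1}+E .
\]
Then $R^{-1}(I_n-S)=\Phi\Sigma^{-1}\Phi^T$. For $0\le t\le1$ the eigenvalues of $\Omega^{-1}+tE$ are at least $\min\rho$. The entries of $E$ are $O(1/n)$, so its Frobenius norm is bounded. Taylor's formula in $t$ gives
\[
\log|\Sigma|-\log|\Omega^{-1}|=\operatorname{tr}(\Omega E)+O(\|E\|_F^2)=O(1).
\]

Next, $X^T\Sigma^{-1}X-X^T\Omega X=Z^TE^*Z$ with $Z=\Omega X$ and $E^*=E\Sigma^{-1}E-E$. The columns of $E$ have length $O(n^{-1/2})$, so the entries of $E^*$ are $O(1/n)$. By Lemma~\ref{lem:freq}, $n\eta_j\asymp j^{2q}$. The minimum property of natural splines gives $\sum_j\eta_j(\mathbb{E}X_j)^2\le\int_0^1(f^{(q)})^2$. Hence $\|\mathbb{E}X\|_1=O(\sqrt n)$, and the same holds for $\xi=\mathbb{E}Z$. The covariance matrix $V=\sigma^2\Omega[\diag\{\rho(\theta_j)\}+E]\Omega$ of $Z$ has bounded operator norm, and $\sum_{i,j}|V_{ij}|=O(n)$. So $Z^TE^*Z$ has bounded mean $\operatorname{tr}(E^*V)+\xi^TE^*\xi$ and bounded variance $2\operatorname{tr}\{(E^*V)^2\}+4\xi^TE^*VE^*\xi$.

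Finally, $\lambda\ge n^{-2q}$ gives $\omega_j\ge c$ for $j>n/2$. The sum $\sum_{j>n/2}X_j^2$ has mean at least $cn$ and variance $O(n)$, so $X^T\Omega X\ge c'n$ with probability tending to one. Thus $\log(X^T\Sigma^{-1}X+1)-\log(X^T\Omega X+1)=O_P(1/n)$, as required. \qed

\end{document}
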